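# ON THE WORST-CASE SPEED OF INFERENCE IN COMPETING NETWORKS: A FACTORIAL LAW FOR QUADRATIC GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far opponent inference can accelerate diffusion learning between two teams when the cross-team graph is arbitrary. We consider strongly monotone quadratic zero-sum games with condition number at most $\chi$. Existing step-size and rate guarantees for these games depend on the cross-team combination matrix. We show that, for every such matrix, the adapt-then-combine and infer-then-combine (ATC-ITC) strategy admits a step size whose convergence rate is bounded in terms of $\chi$ and the within-team mixing alone. The price is factorial. With exact within-team averaging and optimally tuned constant parameters, the worst-case time constant is $\chi^{(1+o(1))\chi}$ as $\chi\to\infty$. The lower bound uses one network and one game for all step sizes and all inference factors in $[0,1]$, and teammates in that game have identical risks. A simple balance condition on the combination weights reduces the time constant to a polynomial in $\chi$.

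**Index Terms**— Competing networks, diffusion learning, opponent inference, lower bounds

## 1. INTRODUCTION

When two teams of networked agents compete, an agent may learn the opposing strategy only through its teammates, and hence with a delay. In a zero-sum game, it can compensate by predicting the opponent's update from its own risk function. It is natural to ask whether such *inference* can make the speed of learning independent of how poorly the teams are connected.

In the *deterministic* setting, the work [5] solved two-network zero-sum games over switching graphs, and the work [6] obtained linear convergence for multicluster games. The work [8] used extrapolated gradients to solve bilinear games with a fixed feedback delay, with rates that deteriorate as the delay grows.

In the *stochastic* setting, competing diffusion (CD) relays the opposing strategy without prediction [3, 4], while ATC-ITC adds an inference step [2]. The work [1] joined the two through an inference factor $\kappa$ and found that $\kappa=1$ minimizes its bound on the contraction factor. That bound requires a step size below a network-dependent threshold, so it leaves open the speed attainable after tuning. The closest subsequent work [7] computed the steady-state bias for the quadratic benchmark of [1]. It also proved stability on every topology for that benchmark, in which the coupling is weaker than the curvature. We are not aware of a graph-independent rate, or of a lower bound on the tuned rate, for strongly coupled games.

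Our results concern quadratic zero-sum games with condition number at most $\chi$, for large $\chi$. The contributions are as follows:

1) We give a geometric sequence of step sizes of which, for any cross-team matrix, all but about $\chi$ yield a mean-square-error bound independent of that matrix. There are no exceptions when the weights are balanced.
2) We construct a network on which every constant step size and every $\kappa\in[0,1]$ has time constant at least $\chi^{(1-o(1))\chi}$.
3) We deduce the worst-case time constant under exact within-team averaging, including the constant in its exponent.

The upper bound uses a quantitative form of the mixed small-gain and small-phase principle [11]. The lower bound uses the classical alignment of phases in lacunary series [12]. It is known that stability can be lost and regained as a delay grows [9], and that a single delay is the worst case of a given mean for certain scalar equations [10]. Here the step size can be tuned against the delays, and our worst case spreads them over many scales.

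## 2. PROBLEM FORMULATION

### 2.1. Network Formulation

We use the model of [1]. The agents form two teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$, and $t'$ denotes the opponent of Team $t$. Team $t$ combines its own strategies through $A^{(t)}$. Estimates of the opposing strategy are combined through

$$C=\begin{bmatrix}C^{(1)}&C^{(12)}\\ C^{(21)}&C^{(2)}\end{bmatrix},$$

where $c_{\ell k}\ge0$ is the weight that agent $k$ gives to agent $\ell$.

**Assumption 1 (Connectivity).** *Each $A^{(t)}$ is left-stochastic and primitive, and $C$ is left-stochastic and irreducible.* □

Let $p^{(t)}$ be the Perron vector of $A^{(t)}$, with entries $p_k$ summing to one. Define

$$W_t\triangleq C^{(t)\top},\qquad \tilde A_t\triangleq A^{(t)\top}-\mathbb 1p^{(t)\top},\qquad \theta\triangleq1+\max_t\sum_{j\ge1}\|\tilde A_t^j\|_\infty .$$

The finite number $\theta$ measures within-team mixing. It equals one under *exact averaging*, that is, when $A^{(t)}=p^{(t)}\mathbb 1^\top$.

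**Definition 1 (Lag and balance).** *The lag $T_t$ of Team $t$ is the nonnegative integer random variable with*

$$\mathbb P(T_t\ge j)=p^{(t)\top}W_t^j\mathbb 1,\qquad j\ge0. \tag{1}$$

*The mean lag is $\tau\triangleq\max_t\mathbb ET_t$. The matrix $C$ is balanced if $C^{(t)}p^{(t)}\le p^{(t)}$ entrywise for both teams.*

The lag counts the within-team hops made by the information that reaches a random agent. Irreducibility gives $\tau<\infty$. Any matrix whose blocks $C^{(t)}$ are obtained by scaling down the columns of $A^{(t)}$ is balanced.

### 2.2. Two-Network Game Setting

Team 1 controls $x$, Team 2 controls $y$, and Team $t$ minimizes $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kJ_k$.

**Assumption 2 (Quadratic zero-sum game).** *We have $J^{(1)}=-J^{(2)}$ and, up to an agent-dependent affine term,*

$$J_k(x,y)=\pm\left(\tfrac12x^\top P_1x+x^\top By-\tfrac12y^\top P_2y\right),$$

*with the plus sign for Team 1. The matrices $P_t$ are symmetric, $I\preceq P_t\preceq\chi I$, and $\|B\|\le\chi$.* □

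These are exactly the quadratic zero-sum games that satisfy the monotonicity, Lipschitz and bounded-disagreement assumptions of [1], scaled so that $\nu=1$ and $L_f=\chi$. In particular, bounded disagreement forces quadratic risks within a team to share a Hessian.

Let $z^\star=[x^\star;y^\star]$ be the Nash equilibrium. Let $G$ bound $\|\nabla_xJ_k(z^\star)\|$ and $\|\nabla_yJ_k(z^\star)\|$ for all $k$. The disagreement constant of [1] is such a bound.

**Assumption 3 (Gradient noise).** *Given the past iterates, each stochastic partial gradient is unbiased and has variance at most $\sigma^2$.* □

## 3. A FEEDBACK FRAMEWORK FOR INFERENCE

In the controlled-inference algorithm of [1], agent $k\in\mathcal N^{(1)}$ performs

$$x_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\big(x_{\ell,i-1}-\mu\widehat{\nabla_xJ_\ell}\big),$$

$$y_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\,y_{\ell,i}+\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}\big(y_{\ell,i-1}+\kappa\mu\widehat{\nabla_yJ_\ell}\big).$$

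The gradients are evaluated at $z_{\ell,i-1}=[x_{\ell,i-1};y_{\ell,i-1}]$, and Team 2 acts symmetrically. The choices $\kappa=0$ and $\kappa=1$ give CD and ATC-ITC.

We start from deterministic values at $i=0$ and translate $z^\star$ to the origin. The vector $w_i$ of all local variables then obeys

$$w_i=\mathcal Bw_{i-1}+\mu(\gamma+\boldsymbol n_i), \tag{2}$$

where $\gamma$ collects the local gradients at $z^\star$ and $\boldsymbol n_i$ collects the noise. The *time constant* is $1/(1-\rho(\mathcal B))$, where $\rho$ is the spectral radius. It is infinite if $\rho(\mathcal B)\ge1$. Any mean-square contraction factor $d$ of the kind given in [1, Theorem 1], if valid for all states, satisfies $d\ge\rho(\mathcal B)^2$.

**Error dynamics:** Let $\kappa=1$ and drop the driving term in (2). Let $z_c=[x_c;y_c]$ collect the $p$-weighted averages of the two teams' own strategies. For Team $t$, let $u^t$ stack the deviations of its strategies from its own centroid. Let $e^t$ stack the deviations of its estimates from the opposing centroid, and let $\bar e^t=p^{(t)\top}e^t$. With $B_1=B$ and $B_2=-B^\top$, substitution gives

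$$u^t_i=\tilde A_t\big[(I-\mu P_t)u^t_{i-1}-\mu B_te^t_{i-1}\big], \tag{3}$$

$$e^t_i=C^{(t't)\top}u^{t'}_i+W_t\big[(I-\mu P_{t'})e^t_{i-1}-\mu B_{t'}(u^t_{i-1}-\mathbb 1\bar e^{t'}_{i-1})\big], \tag{4}$$

$$z_{c,i}=\left(I-\mu\begin{bmatrix}P_1&B_1\\B_2&P_2\end{bmatrix}\right)z_{c,i-1}-\mu\begin{bmatrix}B_1\bar e^1_{i-1}\\B_2\bar e^2_{i-1}\end{bmatrix}. \tag{5}$$

Network matrices act on the agent index and game matrices act within each block, so the two kinds commute.

**The inference loop:** By (4), each team's estimation error drives that of the other team. This loop has the transfer matrix

$$\mathcal H(\lambda)=\begin{bmatrix}0&H_1B_2\\H_2B_1&0\end{bmatrix},\qquad H_t\triangleq h_t(\lambda,I-\mu P_{t'}),$$

where

$$h_t(\lambda,q)\triangleq\mu\,\mathbb E\sum_{j=1}^{T_t}q^{j-1}\lambda^{-j}=\mu\,\frac{1-\mathbb E(q/\lambda)^{T_t}}{\lambda-q}. \tag{6}$$

Thus $C$ enters the loop only through the laws of the two lags.

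## 4. CONVERGENCE ANALYSIS

### 4.1. Regular Step Sizes

Fix $\epsilon\in(0,1/50]$. Throughout, $\chi$ is sufficiently large in terms of $\epsilon$, and $\lesssim$ hides factors that depend only on $\epsilon$. We take

$$\mu\le\mu_0\triangleq\chi^{-9}/\theta,\qquad q_0\triangleq1-\mu,\qquad r\triangleq1-\epsilon\mu .$$

For $|\lambda|\ge r$, let $\bar h_t(\lambda)=\max_{0\le q\le q_0}|h_t(\lambda,q)|$. The two forms of (6) give

$$\bar h_t\le2\,\mathbb E\min\{\mu T_t,1\}\le2,\qquad \bar h_t\le\frac{4\mu}{|\lambda-q_0|}. \tag{7}$$

For the second bound, note that $q_0-q\le|\lambda-q|$, and hence $|\lambda-q_0|\le2|\lambda-q|$.

We call $\mu$ *regular* for a network if $\|(I-\mathcal H(\lambda))^{-1}\|\le\chi^3$ for all $|\lambda|\ge r$ and all games satisfying Assumption 2, of any dimension.

**Lemma 1 (Gain and phase tests).** *The bound $\|(I-\mathcal H(\lambda))^{-1}\|\le\chi^3$ holds at a point $|\lambda|\ge r$ under either of these conditions:*

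*(G) $\chi^2\bar h_1\bar h_2\le1-\epsilon$.*

*(P) All values $h_1(\lambda,q)$ and $\overline{h_2(\lambda,q)}$, for $0\le q\le q_0$, lie in one sector with apex $0$ and opening $\pi-2\epsilon/\chi$.*

*Proof.* Under (G), $\|\mathcal H^2\|\le1-\epsilon$. Hence $(I-\mathcal H)^{-1}=(I+\mathcal H)(I-\mathcal H^2)^{-1}$ has norm at most $(1+2\chi)/\epsilon$.

Under (P), let $(I-\mathcal H)\xi=a$, and put $\alpha_1=B_2\xi_2$ and $\alpha_2=B_1\xi_1$. Since $B_2=-B_1^\top$, we have $\alpha_1^*\xi_1+\xi_2^*\alpha_2=0$. Substituting $\xi_t=H_t\alpha_t+a_t$ gives

$$|\alpha_1^*H_1\alpha_1+\alpha_2^*H_2^*\alpha_2|\le\chi\|\xi\|\|a\|.$$

Expand the left side in orthonormal eigenbases of $P_2$ and $P_1$, and project onto the bisector of the sector. Since $|h_t|\ge|h_t|^2/2$, the left side is at least $\frac12\sin(\epsilon/\chi)\|\mathcal H\xi\|^2$. Either $\|\xi\|\le2\|a\|$ or $\|\mathcal H\xi\|\ge\|\xi\|/2$. In both cases,

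$$\|\xi\|\le\frac{8\chi}{\sin(\epsilon/\chi)}\|a\|\le\chi^3\|a\|. \qquad\square$$

The lags that can destabilize the loop lie roughly between $1/(\mu\chi)$ and $1/\mu$. To measure their probability, put $\delta=\chi^{-\epsilon}$ and

$$U_t=\mathbb P\Big(T_t>\frac{\delta}{\mu\chi}\Big),\quad V_t=\mathbb P\Big(T_t>\frac1{\delta\mu}\Big),\quad \Pi=\sqrt{U_1U_2},\quad \Pi'=\sqrt{V_1V_2}.$$

**Lemma 2.** *A step size $\mu\le\mu_0$ is regular in each of the following cases:*

*(a) $\chi^2\prod_t\mathbb E\min\{\mu T_t,1\}\le1/8$.*

*(b) $C$ is balanced.*

*(c) $\Pi'>0$, and $D\triangleq\ln(\Pi/\Pi')$ satisfies $D\le\epsilon$ and $\chi D(\Pi+6\sqrt\delta)\le1-6\epsilon$.*

*Proof.* In case (a), (G) follows from (7).

For the other cases, we may assume $\operatorname{Im}\lambda\ge0$ by conjugation. Write $\lambda=q_0+\mu s$. If $|s|\ge8\chi$, then (7) gives (G), so assume $|s|<8\chi$. From

$$r^2\le q_0^2+2\mu q_0\operatorname{Re}s+64\mu^2\chi^2$$

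we obtain $\operatorname{Re}s\ge1-2\epsilon$. Therefore, for $0\le q\le q_0$,

$$|\lambda-q|\ge\mu|s|,\qquad 0\le\arg\lambda\le9\mu\chi,\qquad 0\le\arg(\lambda-q)\le\arg s\le\frac\pi2-\frac{1-2\epsilon}{|s|}. \tag{8}$$

*Case (b).* Balance gives $p^{(t)\top}W_t\le p^{(t)\top}$. Hence $\mathbb P(T_t=j)=p^{(t)\top}W_t^j(\mathbb 1-W_t\mathbb 1)$ is nonincreasing, and the law of $T_t$ is a mixture of uniform laws on sets $\{0,\dots,n\}$. Consequently $h_t=(\mu/\lambda)\Psi(q/\lambda)$, where $\Psi(\zeta)$ is a nonnegative combination of the polynomials $\sum_{j<n}(n-j)\zeta^j$.

On the unit circle, such a polynomial has real part $\frac n2+\frac12|\sum_{j<n}\zeta^j|^2$ (Fejér's identity). Thus $\Psi$ has real coefficients and nonnegative real part in the disc. By the Herglotz representation, it is a nonnegative mixture of the functions

$$\Big(c\,\frac{1-\zeta}{1+\zeta}+(1-c)\frac{1+\zeta}{1-\zeta}\Big)^{-1},\qquad 0\le c\le1.$$

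It follows that $|\arg\Psi(q/\lambda)|\le\arg\frac{\lambda-q}{\lambda+q}\le\arg s$. By (8), $|\arg h_t|\le\pi/2-\epsilon/\chi$, so (P) holds.

*Case (c).* Split $h_t=h_t'+h_t''$ according to whether $T_t\le\delta/(\mu\chi)$ or not. The first form of (6) and (8) give

$$|h_t'|\le2\delta/\chi\le16\delta/|s|,\qquad |\arg h_t'|\le9\delta .$$

Let $a_t=\ln(U_t/V_t)+\chi^{-2}$. Since $|q/\lambda|\le e^{-\mu/2}$, the second form of (6) gives

$$h_t''=\frac{\mu U_t(1+\beta)}{\lambda-q},\qquad |\beta|\le1-\frac{V_t}{U_t}\big(1-e^{-1/(2\delta)}\big)\le1-e^{-a_t}.$$

Hence $|\ln(1+\beta)|\le a_t$, and $\bar h_t\le e^{a_t}(U_t+16\delta)/|s|$.

Now $a_1+a_2=2D+2\chi^{-2}$ and $\prod_t(U_t+16\delta)\le(\Pi+6\sqrt\delta)^2$. Therefore (G) holds unless

$$|s|\le S\triangleq(1+2\epsilon)\chi(\Pi+6\sqrt\delta).$$

In that event, put $\psi=\pi/2-(1-2\epsilon)/S$, which exceeds $1$. By (8), the arguments of $h_1'$, $h_1''$, $\overline{h_2'}$ and $\overline{h_2''}$ all lie in $[-\psi-a_1,\psi+a_2]$. The hypothesis gives $DS\le1-4\epsilon$, and $S\le1.3\chi$. The interval therefore has length at most

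$$\pi-\frac{4\epsilon}S+2\chi^{-2}\le\pi-\frac{2\epsilon}\chi .$$

This sector is convex, so it also contains $h_1$ and $\overline{h_2}$. Thus (P) holds. □

Let $|w|$ denote the largest Euclidean norm of a block of $w$.

**Lemma 3.** *If $\kappa=1$ and $\mu\le\mu_0$ is regular, then $|\mathcal B^iw_0|\lesssim\chi^7\bar r^{\,i}|w_0|$, where $\bar r=1-\epsilon\mu/2$.*

*Proof.* Write

$$(I-\mathcal H)^{-1}-I=\mathcal H+\mathcal H(I-\mathcal H)^{-1}\mathcal H=\sum_{j\ge1}\mathcal K_j\lambda^{-j}.$$

The $j$th coefficient of $\mathcal H$ has norm at most $\mu\chi q_0^{j-1}$. By (7), the second term has norm at most $16\mu^2\chi^5/|\lambda-q_0|^2$. The mean of $|\lambda-q_0|^{-2}$ over $|\lambda|=r$ equals $1/(r^2-q_0^2)\le1/\mu$. Cauchy's formula therefore gives $\|\mathcal K_j\|\lesssim\mu\chi^5r^j$, and so

$$\sum_j\|\mathcal K_j\|\bar r^{-j}\lesssim\chi^5. \tag{9}$$

Let $|w_0|\le1$ and fix a finite horizon. Let $Y$, $E$ and $\bar E$ be the maxima of $\bar r^{-i}|u^t_i|$, $\bar r^{-i}|e^t_i|$ and $\bar r^{-i}\|\bar e^t_i\|$ over both teams and all times up to this horizon. Unrolling (3) gives

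$$Y\lesssim1+\mu\chi\theta E. \tag{10}$$

With $M=I-\mu P_{t'}$, unrolling (4) gives

$$e^t_i=v^t_i+\mu\sum_{j=1}^i(W_t^j\mathbb 1)M^{j-1}B_{t'}\bar e^{t'}_{i-j}, \tag{11}$$

where

$$v^t_i=W_t^iM^ie^t_0+\sum_{j=0}^{i-1}W_t^jC^{(t't)\top}M^ju^{t'}_{i-j}-\mu\sum_{j=1}^iW_t^jM^{j-1}B_{t'}u^t_{i-j}.$$

We have

$$\sum_{j\ge0}W_t^jC^{(t't)\top}\mathbb 1=\sum_{j\ge0}W_t^j(I-W_t)\mathbb 1\le\mathbb 1,\qquad \mu\sum_{j\ge1}q_0^{j-1}\bar r^{-j}\le2.$$

It follows that $\bar r^{-i}|v^t_i|\lesssim1+\chi Y$ and $E\lesssim1+\chi Y+\chi\bar E$.

Averaging (11) with the weights $p^{(t)}$ gives a convolution equation for $[\bar e^1;\bar e^2]$ with transfer matrix $\mathcal H$. By (9), $\bar E\lesssim\chi^5(1+\chi Y)$. Together with (10), this yields

$$E\lesssim\chi^7+\mu\theta\chi^8E\le\chi^7+E/\chi .$$

Hence $E\lesssim\chi^7$, $Y\lesssim1$ and $\bar E\lesssim\chi^6$, uniformly in the horizon.

Finally, the matrix multiplying $z_{c,i-1}$ in (5) has norm at most $(1-2\mu+4\mu^2\chi^2)^{1/2}\le1-\mu/2$. Thus $\bar r^{-i}\|z_{c,i}\|\lesssim1+\chi\bar E\lesssim\chi^7$. □

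### 4.2. Main Results

**Theorem 1 (Rate independent of the cross-team matrix).** *Let $\epsilon\in(0,1/50]$ and $\chi\ge\chi_0(\epsilon)$, and define*

$$\mu_j\triangleq\theta^{-1}\chi^{-9-(1+2\epsilon)j},\qquad j=0,1,2,\dots$$

*For every network satisfying Assumption 1, there is a set of at most $(1+10\epsilon)\chi$ exceptional indices with the following property. For any other index $j$ and any game satisfying Assumptions 2 and 3, ATC-ITC with $\mu=\mu_j$ has $\rho(\mathcal B)\le1-\epsilon\mu/2$ and*

$$\max_k\mathbb E\|z_{k,i}-z^\star\|^2\le\chi^{15}\Big(e^{-\epsilon\mu i}\max_k\|z_{k,0}-z^\star\|^2+\mu\sigma^2+G^2\Big). \tag{12}$$

*The same conclusions hold for every $\mu\le\mu_0$ if $C$ is balanced, and for every $\mu\le\mu_0$ with $3\chi\mu\tau\le1$.*

*Proof.* We first count the irregular step sizes. Let $\Pi_j$ be the value of $\Pi$ at $\mu_j$. The grid is chosen so that the value of $\Pi'$ at $\mu_j$ is $\Pi_{j+1}$. The sequence $\Pi_j$ decreases to zero. Let $j_*$ be the first index with $\Pi_{j_*}\le\chi^{-3}$.

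For one of the teams, $U_t\le\chi^{-3}$ at $\mu_{j_*}$. That team has $\mathbb E\min\{\mu_jT_t,1\}\le2\chi^{-3}$ for all $j\ge j_*+2$. These indices are regular by Lemma 2(a).

For the earlier indices, consider the nonincreasing potential

$$\Phi_j=\Pi_j+6\sqrt\delta\ln\Pi_j,\qquad 0\le j\le j_*-1.$$

Its total decrease is at most $1+18\sqrt\delta\ln\chi\le1+\epsilon$. Suppose that $j\le j_*-2$ is irregular, and let $D=\ln(\Pi_j/\Pi_{j+1})$. If $D>\epsilon$, then $\Phi_j-\Phi_{j+1}\ge6\epsilon\sqrt\delta\ge1/\chi$. Otherwise, Lemma 2(c) gives

$$\Phi_j-\Phi_{j+1}\ge(1-\epsilon)D(\Pi_j+6\sqrt\delta)\ge(1-7\epsilon)/\chi .$$

The number of irregular indices is therefore at most

$$3+\frac{1+\epsilon}{1-7\epsilon}\chi\le(1+10\epsilon)\chi.$$

The step sizes in the last sentence of the theorem are regular by Lemma 2(b) and 2(a).

Now let $\mu$ be regular. Lemma 3 gives the bound on $\rho(\mathcal B)$. Each block of the driving term in (2) is a convex combination of signed local gradients at $z^\star$ and their noises. Thus $|\gamma|\le G$, and the $\boldsymbol n_i$ are martingale differences whose blocks have second moments at most $\sigma^2$.

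Lemma 3 also holds for random vectors when blocks are measured in $L^2$. To see this, expand their entries in an orthonormal basis of their finite-dimensional span and apply the lemma to the game $(P_1\otimes I,P_2\otimes I,B\otimes I)$.

By orthogonality of martingale differences, each block of $w_i$ has second moment

$$\lesssim\chi^{14}\Big(\bar r^{2i}|w_0|^2+\frac{\mu^2\sigma^2}{1-\bar r^2}+\frac{\mu^2G^2}{(1-\bar r)^2}\Big).$$

This proves (12). □

Theorem 1 provides about $\chi$ candidate step sizes, one of which works however weak or long the cross-team paths are. Which candidate works depends on $C$. The reason for the count is that a network must spend about $1/\chi$ of its lag distribution to spoil one candidate.

The term $G^2$ in (12) is an inference bias of the kind studied in [7]. It cannot vanish with $\mu$ uniformly in $C$. For example, take a scalar game with $B=0$, $P_t=1$ and exact averaging. Let an agent of Team 1 have $\nabla_yJ_k(z^\star)=G$, and let it give weight $c$ to Team 2 and $1-c$ to itself. Its estimate has bias $(1-c)\mu G/(c+(1-c)\mu)$, which tends to $G$ as $c\to0$.

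We next show that the number of exceptions is asymptotically sharp, and that neither other step sizes nor partial inference avoid them.

**Theorem 2 (Factorial lower bound).** *Let $\epsilon\in(0,1/50]$, $\bar\kappa\ge1$, $\chi\ge\chi_1(\epsilon,\bar\kappa)$, and*

$$\chi^3\le\bar\tau\le\chi^{(1-\epsilon)\chi/\bar\kappa}.$$

*There are a network satisfying Assumption 1, with exact uniform averaging and $\tau\le\bar\tau$, and a game satisfying Assumption 2, with identical risks within each team, such that*

$$\rho(\mathcal B)\ge1-\chi^3/\bar\tau\qquad\text{for all }\mu>0\text{ and }\kappa\in[0,\bar\kappa].$$

*Moreover, $\rho(\mathcal B)>1$ whenever $\kappa\mu\ge\chi/\bar\tau$.*

*Proof.* See Section 5. □

To combine the two theorems, minimize the time constant over $\mu>0$ and $\kappa\in[0,1]$. Let $\mathsf T(\chi,\bar\tau)$ be the supremum of the result over all games satisfying Assumption 2 and all networks satisfying Assumption 1 with exact averaging and $\tau\le\bar\tau$.

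**Corollary 1.** *For $\epsilon\in(0,1/50]$, sufficiently large $\chi$, and all $\bar\tau\in[1,\infty]$,*

$$\chi^{-3}\min\{\bar\tau,\chi^{(1-\epsilon)\chi}\}\le\mathsf T(\chi,\bar\tau)\le\chi^{10}\min\{\bar\tau,\chi^{(1+13\epsilon)\chi}\}.$$

*The upper bound is achieved with $\kappa=1$. In particular,*

$$\ln\mathsf T(\chi,\infty)=(1+o(1))\,\chi\ln\chi .$$

*If only balanced matrices $C$ are allowed, the supremum is at most $\chi^{10}$.*

*Proof.* The lower bound is Theorem 2 with $\bar\kappa=1$, and it is trivial when $\bar\tau<\chi^3$. Theorem 1 gives a time constant of at most $2/(\epsilon\mu)$. Apply it with $\mu=\mu_0/\bar\tau$, with the first nonexceptional $\mu_j$, or with $\mu_0$ in the balanced case. □

The worst-case time constant thus follows the lag, up to polynomial factors, until the lag is about $\chi^\chi$. Beyond that point it saturates.

CD has no such saturation. With one agent per team, $B=0$ and cross-team weight $c$, its matrix $\mathcal B$ has the eigenvalue $1-c$ for every $\mu$. A schedule with $\kappa_i\to0$, as in [1, Theorem 2], has a mode with the same asymptotic decay factor.

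## 5. A WORST-CASE NETWORK

We now prove Theorem 2. Let $N=\lceil20/\epsilon\rceil$. In this section, constants depend only on $\epsilon$ and $\bar\kappa$, and asymptotic notation refers to $\chi\to\infty$.

**Step 1: The network.** Set

$$\Lambda=\lfloor\chi^{1/N}\rfloor,\qquad m=\frac{\bar\kappa}{(N-8)\chi}.$$

Let $n$ be the largest integer with $L\triangleq\Lambda^{n+1}\le\bar\tau$. Then

$$nm\le(1+o(1))\frac{N-20}{N-8}\le1-\frac2N .$$

Define a probability law $\pi$ with mass $m$ at each of $\Lambda,\dots,\Lambda^n$, mass $1/N$ at $L$, and the remaining mass, at least $1/N$, at $0$.

The two teams have the same structure. Each contains a path of agents at depths $0,\dots,L$. In the matrix $C$, an agent at depth $0$ listens equally to all opposing agents. An agent at depth $\ell\ge1$ listens only to the path agent at depth $\ell-1$.

Add agents at the depths in the support of $\pi$ until the depth $T$ of a uniformly chosen agent is within total variation distance $\chi^{-2}$ of $\pi$. Let each $A^{(t)}$ be uniform averaging. Then Assumption 1 holds, and both lags have the law of $T\le L$.

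**Step 2: The characteristic equation.** For $b\in[0,\chi]$, consider the scalar game

$$J_k=\pm\left(\tfrac12x^2-bxy-\tfrac12y^2\right).$$

Put $\eta=\kappa\mu$ and $q=1-\eta$. Consider the states in which teammates share their own strategy, estimates depend only on depth, and estimates at depth $0$ are exact. These states form an invariant subspace.

With $\iota=\sqrt{-1}$, let $Z=x+\iota y$ encode the strategies. Let $E_\ell$ encode the two estimates at depth $\ell$ in the same way, so that $E_0=Z$. The recursion becomes

$$Z^+=(1-\mu)Z-\iota\mu b\,\mathbb EE_T,\qquad E_\ell^+=qE_{\ell-1}-\iota\eta bZ .$$

Taking $Z=1$ and $\zeta=q/\lambda$, we see that $\lambda\ne0$ is an eigenvalue of $\mathcal B$ whenever

$$\lambda-1+\mu+\iota\mu b\,\mathbb E\Big[\zeta^T-\iota\eta b\sum_{j=1}^Tq^{j-1}\lambda^{-j}\Big]=0. \tag{13}$$

**Step 3: Weak inference is slow.** Suppose $\eta<\Lambda/L$. If $\mu<1/L$, the game $b=0$ has the eigenvalue $1-\mu>1-1/L$.

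Otherwise take $b=\chi$. Multiplying (13) by $\lambda^L$ gives a monic polynomial of degree $L+1$. Its constant term has modulus at least $\mu\chi\mathbb P(T=L)q^L\ge q^L/L$. Some root therefore has modulus at least

$$qL^{-1/L}\ge1-\frac{\Lambda+\ln L}L\ge1-\frac{\chi^2}L.$$

Since $L\ge\bar\tau/\Lambda$, both cases give an eigenvalue of modulus at least $1-\chi^3/\bar\tau$.

**Step 4: Expansions for stronger inference.** Suppose from now on that $\eta\ge\Lambda/L$. We seek $b\in[b_-,\chi]$, where $b_-=(1-1/N)\chi$, for which (13) has a root with $|\lambda|>1$.

Write $\lambda=q+\eta(a+\iota\omega)$ with $a,\omega$ real and $\omega>0$, and put $u=(\omega-\iota a)/b$. Then (13) is equivalent to $f=\Gamma$, where

$$f\triangleq\mathbb E\zeta^T,\qquad \Gamma\triangleq g(u)+\frac{\iota(1-\kappa)u}{b(1+u)},\qquad g(u)\triangleq\frac{1-\kappa u^2}{1+u}.$$

For real $v\ge0$,

$$-g'(v)=\kappa+\frac{1-\kappa}{(1+v)^2}\in\big[(1+v)^{-2},\bar\kappa\big].$$

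Let $\phi$ be the $\pi$-mass of the depths $\ell$ with $\eta\ell\le1/(\Lambda\chi)$. These depths include $0$ and exclude $L$, so $\phi\in[1/N,1-1/N]$. Since $1-\bar\kappa v\le g(v)\le1/(1+v)$, the equation $g(v_0)=\phi$ has a solution $v_0\in[1/(N\bar\kappa),N]$. We restrict $\omega$ to

$$\Omega=\Big[\big(1-\tfrac2{3N}\big)v_0\chi,\ \big(1-\tfrac1{3N}\big)v_0\chi\Big].$$

For bounded $a$ and $v=\omega/b$, Taylor expansion gives

$$\Gamma=g(v)+\frac\iota b\Big[a|g'(v)|+\frac{(1-\kappa)v}{1+v}\Big]+O(\chi^{-2}). \tag{14}$$

We next expand $f$ at points with $\omega\in\Omega$, $|a|\le\chi$ and $|\lambda|\ge1$. At such points $|\zeta|\le e^{-\min\{\eta,1\}}$. This is immediate for $\eta\le1$, and it follows from $|\lambda|\ge\eta\omega$ for $\eta>1$. The positive depths in the support of $\pi$ fall into three groups:

- Those with $\eta\ell\ge\Lambda$, including $L$, contribute at most $e^{-\Lambda}$ in total.
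- Those with $\eta\ell\le1/(\Lambda\chi)$ satisfy $|\zeta^\ell-1|\le\ell|\zeta-1|=O(\chi\eta\ell)$. Summing a geometric series, their total deviation from their mass is $O(m/\Lambda)$.
- The others have indices in $\mathcal I=\{1\le j\le n:\ 1/(\Lambda\chi)<\eta\Lambda^j<\Lambda\}$, and $|\mathcal I|\le N+3$.

Consequently,

$$f=\phi+m\sum_{j\in\mathcal I}\zeta^{\Lambda^j}+o(m),\qquad |f-\phi|\le(N+4)m. \tag{15}$$

**Step 5: An unstable root.** We use the Poincaré–Miranda theorem [13]. A continuous complex function on a rectangle has a zero if its real part is negative on one side and positive on the opposite side, and its imaginary part behaves likewise on the other two sides. We apply this to $\Gamma-f$ as a function of $(a,b)$, with $\omega$ fixed.

At $b=\chi$ we have $v\le(1-\frac1{3N})v_0$, and at $b=b_-$ we have $v\ge(1+\frac1{3N})v_0$. In both cases $|g(v)-\phi|$ is bounded below by a positive constant. By (14) and (15), $\operatorname{Re}(\Gamma-f)$ is positive at $b=\chi$ and negative at $b=b_-$, provided $a$ is bounded and $|\lambda|\ge1$.

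By (14), there is a constant $a_0>1$ such that $\pm\operatorname{Im}\Gamma>(N+4)m$ at $a=\pm a_0$. Choose a constant $c_0>1$ such that $\eta\ge c_0/\chi^2$ implies $\eta\omega^2>2(a_0+1)$ on $\Omega$.

*Case 1: $\eta\ge c_0/\chi^2$.* Fix any $\omega\in\Omega$. On $[-a_0,a_0]\times[b_-,\chi]$,

$$|\lambda|^2\ge1+\eta\big(\eta\omega^2-2(a_0+1)\big)>1.$$

All four sign conditions hold, so the rectangle contains a zero.

*Case 2: $\eta<c_0/\chi^2$.* We use $[1,a_0]\times[b_-,\chi]$, on which $|\lambda|>1$. It remains to choose $\omega$ so that $\operatorname{Im}f>\operatorname{Im}\Gamma$ on the side $a=1$. On that side, the bracket in (14) equals

$$\kappa+(1-\kappa)\frac{1+v+v^2}{(1+v)^2}.$$

This is a convex combination of $\kappa$ and $1$, so

$$\operatorname{Im}\Gamma\le\frac N{N-1}\,\frac{\bar\kappa}\chi+O(\chi^{-2}). \tag{16}$$

On the same side, $\lambda=1+\iota\eta\omega$. Hence $\zeta=|\zeta|e^{-\iota\vartheta}$, with $\vartheta=\arctan(\eta\omega)$ and $|\zeta|=1-O(\eta)$. As $\omega$ ranges over $\Omega$, the angle $\vartheta$ covers an interval of length at least a constant times $\eta\chi$.

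Call an integer $j$ *active* if $\Lambda/\chi\le\eta\Lambda^j\le1/\Lambda$. There are at least $N-2$ active integers, because $\chi\ge\Lambda^N$. They belong to $\mathcal I$, because $\eta<\Lambda/\chi$ and $\eta\Lambda^n\ge1$. At most four members of $\mathcal I$ are not active. For active $j$, we have $|\zeta|^{\Lambda^j}=1-O(1/\Lambda)$.

For the smallest active $j$, the phase $\Lambda^j\vartheta$ sweeps an interval of length at least a constant times $\Lambda$. We can therefore restrict $\vartheta$ to a subinterval of length $c_1\Lambda^{-j}$ on which

$$-\sin(\Lambda^j\vartheta)\ge1-\frac1{2N},$$

where $c_1>0$ depends only on $N$. On this subinterval the next phase sweeps a length $c_1\Lambda\ge4\pi$, so we can repeat the restriction. This yields one $\omega\in\Omega$ for which the inequality holds at every active index. By (15),

$$\operatorname{Im}f\ge m\Big[(N-2)\Big(1-\frac1{2N}\Big)-4-o(1)\Big]\ge\frac{N-7}{N-8}\,\frac{\bar\kappa}\chi .$$

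This exceeds (16), so the rectangle again contains a zero.

**Step 6: One game for all parameters.** For fixed $b$, the condition $\rho(\mathcal B)>1$ is open in $(\mu,\kappa)$. By Step 5, these open sets cover the compact set

$$\{0\le\mu\le2,\ 0\le\kappa\le\bar\kappa,\ \kappa\mu\ge\Lambda/L\}.$$

Choose a finite subcover and add the values $b=0$ and $b=\chi$. The value $b=0$ gives instability for all $\mu>2$.

Take the direct sum of these scalar games, so that $P_1=P_2=I$ and $B$ is diagonal with $\|B\|=\chi$. It is unstable whenever $\kappa\mu\ge\Lambda/L$, and Step 3 applies otherwise. Since $\Lambda/L\le\Lambda^2/\bar\tau\le\chi/\bar\tau$, Theorem 2 follows. □

**Remark 1 (Initialization).** Suppose $\kappa>0$ and all gradient evaluations carry independent nondegenerate Gaussian noise of fixed variance. This noise has full rank on the subspace of Step 2, and the unstable eigenvector has $Z\ne0$. In the unstable range, the teams' actual strategies therefore diverge in mean square from every initialization, including the zero initialization of [1].

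**Remark 2 (Tuning is necessary).** Multiply all depths in $\pi$ by $\Lambda^{j_0}$, for any integer $j_0\ge0$. Case 2 then applies unchanged whenever $\Lambda^{-n}\le\eta\Lambda^{j_0}\le\chi^{-2}$. The unstable band can thus be moved to arbitrarily small step sizes. For large $\chi$, the threshold $\mu_o$ in [1, Theorem 1] cannot be made independent of $C$ for ATC-ITC, although the tuned rate can.

## 6. CONCLUSION

We determined the worst-case speed of controlled inference for quadratic zero-sum games over arbitrary cross-team graphs. With exact within-team averaging and tuned constant parameters $\mu>0$ and $\kappa\in[0,1]$, the time constant is $\chi^{(1+o(1))\chi}$. It is unbounded without inference and polynomial when the weights are balanced.

The lower bound also applies to the larger class of games in [1], since that class contains our example. The upper bound is proved only for quadratic games. The example is large, and we did not optimize the polynomial factors. It remains open whether the upper bound extends to nonquadratic games, and whether time-varying parameters or inference factors that grow with $\chi$ can avoid the factorial cost.
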